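# The multivariate CAR/CARMA approximation problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study approximation by causal multivariate CAR (MCAR) processes of growing order, for square-integrable Lévy drivers with as many components as the process. All mean-square limits of time-shifted MCAR processes with a given driver are determined. A multivariate CARMA process is such a limit if and only if the determinant of its moving average polynomial vanishes identically or has no zero in the open right half-plane. In one dimension, for a fixed driver with jumps, the same criterion decides convergence in law together with the variance. If the driver may be slowed down, every moving average is a limit in that weaker sense. Exact rates are found for invertible multivariate CARMA($p_0,q_0$) processes that have a nonsingular leading moving average coefficient and are not themselves MCAR. The least root mean square error at order $p$ is of exact order $(p^{-2/3}\log p)^{p_0-q_0-1/2}$, and the time shift must tend to infinity. If only the spectral density is to be matched, the exact order is $(p^{-1}\log p)^{p_0-q_0-1/2}$.

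## I. INTRODUCTION

Much of time series analysis rests on approximation by long autoregressions. An invertible vector ARMA process is approximated geometrically fast by stable autoregressions driven by the same noise, and estimation by autoregressions of growing order builds on this fact (see, e.g., Berk (1974) and Lewis and Reinsel (1985)).

The continuous time counterparts are the multivariate CARMA (MCARMA) processes of Marquardt and Stelzer (2007) and their subclass of MCAR processes. The subclass is much easier to work with. It has explicit likelihood estimators (Lucchese, Pakkanen and Veraart (2023)), and the ARMA/CARMA transformation of Eggen (2022) reduces to a linear relation between autoregressive coefficients. To justify fitting an MCAR model, Eggen (2022, Section IV A) assumes that MCAR($p$) processes approach a given MCARMA process as $p$ grows, and leaves a proof as an open problem.

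The closest result we know is that of Basse-O'Connor, Nielsen, Pedersen and Rohde (2019), who give a CAR($\infty$) representation of invertible MCARMA processes. That representation is a delay equation, and its truncations are not MCAR processes. Belcher, Hampton and Tunnicliffe Wilson (1994) obtain flexible high order models by adding a fixed moving average operator. In discrete time, limits in law of linear processes with varying noise are studied by Bickel and Bühlmann (1997).

Analytically, the problem is one of approximation by reciprocals of stable polynomials. Without stability or a phase requirement, approximation by reciprocals of polynomials is a classical subject (Erdős and Reddy (1976)). Stable polynomials imitating a delay are used in filter design (Allemandou (1966)). It is also classical that limits of stable polynomials are entire functions (Levin (1980), Chapter VIII), so the discrete time argument cannot be copied. A time shift does not change the law of a stationary process, and we will see that unbounded shifts produce many more limits.

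The aim of this study is to find these limits and the speed at which they are reached. There are three main results.

1. Theorem 1 describes all mean-square limits of time-shifted MCAR processes with a given driver. Only the determinant of the transfer function is restricted, and zeros in the right half-plane are excluded.
2. Theorem 2 concerns convergence in law together with the variance. In one dimension the restriction remains for every fixed driver with jumps. In every dimension it disappears if the driver is Brownian or may be slowed down.
3. Theorem 3 gives matching upper and lower rates, including the logarithms, for invertible MCARMA processes that have a nonsingular leading moving average coefficient and are not MCAR.

The first and third results have a common cause. A stable all-pole filter that delays a signal also distorts its phase by a cubic term of fixed sign. This term appears as an Airy factor in Theorem 1 and as the exponent $2/3$ in Theorem 3.

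Section II defines the models and states two lemmas. Section III contains the main results, and Section IV applies them to NIG-Lévy-driven processes. The longer proofs are in the appendices.

**Notation**

Matrices carry the Frobenius norm $|\cdot|$. Let $\mathbb H=\{\operatorname{Re}s>0\}$ and $\rho(d\omega)=d\omega/(\pi(1+\omega^2))$. A polynomial is *stable* if it has no zero in $\overline{\mathbb H}$. A function $f$ on $\mathbb H$ is *real* if $f(\bar s)=\overline{f(s)}$, and a function $V$ on $\mathbb R$ is *symmetric* if $V(-\omega)=\overline{V(\omega)}$. The positive constants $c,C$ may change from line to line.

We use the following standard facts (see Garnett (2007) and Koosis (1998)). A *Herglotz function* is a holomorphic function $\varphi$ on $\mathbb H$ with $\operatorname{Re}\varphi\ge0$. It has finite nontangential limits $\varphi(i\omega)$ almost everywhere, and
$$\varphi(s)=i\operatorname{Im}\varphi(1)+\int_{\mathbb R\cup\{\infty\}}k(s,t)\,\mu(dt),\qquad k(s,t)=\frac{1-its}{s-it},\quad k(s,\infty)=s, \tag{1}$$
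where $\mu\ge 0$ has mass $\operatorname{Re}\varphi(1)$ and is even if $\varphi$ is real. For finite $t$,
$$\operatorname{Re}k=\frac{(1+t^2)\operatorname{Re}s}{|s-it|^2},\qquad k=s+\frac{1-s^2}{s-it},\qquad (1-s^2)k=(1+t^2)(k-s)-it(1-s^2). \tag{2}$$

For real-valued even $u\in L^1(\rho)$, put $\mathcal Hu(s)=\int k(s,t)u(t)\rho(dt)$. The functions $\pm\exp\mathcal Hu$ are the *real outer* functions, and their boundary modulus is $e^u$. They include all real rational functions without zeros or poles in $\mathbb H$. If $u_n\to u$ in $L^2(\rho)$, then $\mathcal Hu_n\to\mathcal Hu$ locally uniformly, and the boundary values converge in $L^2(\rho)$. Finally, by the Luzin–Privalov *uniqueness theorem*, two holomorphic functions on $\mathbb H$ coincide if they have the same finite nontangential limits almost everywhere.

## II. MULTIVARIATE CARMA AND CAR MODELS

This section translates the approximation problem to the frequency domain and states the two tools needed to solve it.

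### A. Model representations

Let $L$ be a two-sided Lévy process in $\mathbb R^d$ with $EL(1)=0$ and $\operatorname{Cov}L(1)=I$. For $g\in L^2(\mathbb R;\mathbb R^{d\times d})$, define the moving average and its transfer function by
$$Y_g(t)=\int_{\mathbb R}g(t-u)\,dL(u),\qquad \hat g(\omega)=\int_{\mathbb R}e^{-i\omega t}g(t)\,dt.$$
We write $\|g\|^2=\|\hat g\|^2=\frac1{2\pi}\int|\hat g|^2d\omega$, so that $E|Y_g(t)-Y_f(t)|^2=\|g-f\|^2$.

A causal MCARMA($p_0,q_0$) process is a moving average with $\hat g(\omega)=G(i\omega)$, where
$$G(s)=P(s)^{-1}Q(s).$$
Here $P$ and $Q$ are real $d\times d$ matrix polynomials of degrees $p_0>q_0$, $P$ is monic and $\det P$ is stable. The process is MCAR if $Q$ is constant.

A singular constant is a limit of nonsingular ones, so for approximation it suffices to use MCAR processes with $Q$ nonsingular. For orders at most $p$, their transfer functions are exactly $M(i\omega)^{-1}$ with $M\in\mathcal M_p$. Here $\mathcal M_p$ is the set of real matrix polynomials of degree between $1$ and $p$ with nonsingular leading coefficient and stable determinant.

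Replacing a process $Y(t)$ by $Y(t+\tau)$ multiplies its transfer function by $e^{i\tau\omega}$. Define
$$\mathcal C=\text{the }L^2\text{-closure of }\big\{e^{i\tau\omega}M(i\omega)^{-1}:\ \tau\in\mathbb R,\ M\in\mathcal M_p,\ p\ge1\big\}.$$
Thus $\hat g\in\mathcal C$ exactly when there are $L$-driven MCAR processes $Y_n$ and shifts $\tau_n$ with $E|Y_n(t+\tau_n)-Y_g(t)|^2\to0$.

### B. Zero-free filters and delays

The first lemma restricts the possible limits of zero-free filters, with no bound on the shifts.

**Lemma 1.** *Let $\varphi_n$ be Herglotz functions and $\tau_n\in\mathbb R$. Suppose that $f_n(\omega)=\exp(i\tau_n\omega-\varphi_n(i\omega))$ converges in $\rho$-measure to a function $f$ that is not almost everywhere zero. Then, along a subsequence, $\exp(\tau_ns-\varphi_n(s))$ converges locally uniformly in $\mathbb H$ to a function*
$$W(s)=\exp\big(ia+\tau s-(1-s^2)h(s)\big),$$
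*where $a,\tau\in\mathbb R$ and $h$ is Herglotz, and $W(i\omega)=f(\omega)$ almost everywhere. If the $\varphi_n$ are real, we may take $a=0$ and $h$ real, and then the exponents converge as well.*

*Proof.* See Appendix A. ∎

The second lemma provides stable polynomials that have prescribed zeros and behave like a delay over a wide band.

**Lemma 2.** *Let $b$ be a real stable polynomial and $r\ge1$ an integer. For all large $n$ there are real stable polynomials $E_n$ and $\tilde E_n$, divisible by $b$ and of degree at most $Cn$, and numbers $0<\tau_n\le C\log n$, such that for all real $\omega$*
$$\Big|\frac{e^{i\tau_n\omega}}{E_n(i\omega)}-1\Big|\le Cn^{-r}+C\min\Big(1,\frac{|\omega|\log n}{n^{2/3}}\Big)^r, \tag{3}$$
$$\Big|\frac1{|\tilde E_n(i\omega)|}-1\Big|\le Cn^{-r}+C\min\Big(1,\frac{|\omega|\log n}{n}\Big)^r. \tag{4}$$
*The constant $C$ depends only on $b$ and $r$.*

*Proof.* See Appendix B. ∎

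## III. THE APPROXIMATION THEOREMS

We first determine which processes can be approximated, and then how large the order has to be.

### A. The limits of MCAR processes

**Theorem 1.** *Let $g\in L^2(\mathbb R;\mathbb R^{d\times d})$. Then $\hat g\in\mathcal C$ if and only if either $\det\hat g=0$ almost everywhere, or*
$$\det\hat g(\omega)=F(i\omega)\exp\big(i\tau\omega-(1+\omega^2)h(i\omega)\big)\quad\text{almost everywhere}, \tag{5}$$
*for some real outer function $F$, some $\tau\in\mathbb R$ and some real Herglotz function $h$.*

*Proof.* See Appendix C. ∎

**Corollary 1.** *An MCARMA process is a mean-square limit of time-shifted MCAR processes with the same driver if and only if $\det Q\equiv0$ or $\det Q$ has no zero in $\mathbb H$.*

*Proof.* If $\det Q$ has no zero in $\mathbb H$, then $\det G$ is real outer. Conversely, Eq. (5) and the uniqueness theorem give $\det G(s)=F(s)\exp(\tau s-(1-s^2)h(s))\ne0$ in $\mathbb H$. ∎

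**Example.** For $d=1$, the choice $h(s)=s$, $\tau=1$ shows that $e^{-i\omega^3}/(1+i\omega)\in\mathcal C$. This is an Ornstein–Uhlenbeck kernel convolved with an Airy function. For $d\ge2$, consider any moving average whose driver has $m<d$ components. Adding zero columns to its kernel gives determinant zero. Keeping the first $m$ columns of the approximants shows that it is a limit of time-shifted MCAR processes with the same $m$-dimensional driver.

Next we drop the requirement of closeness along paths. Write $Y_n\Rightarrow Y$ if the finite-dimensional distributions converge and $E|Y_n(0)|^2\to E|Y(0)|^2$. By stationarity, $\hat g\in\mathcal C$ implies that $Y_n\Rightarrow Y_g$ for some $L$-driven MCAR processes $Y_n$.

**Theorem 2.** *Let $g\in L^2(\mathbb R;\mathbb R^{d\times d})$.*

*(a) Suppose that $d=1$ and that $L$ has a nonzero Lévy measure. There are $L$-driven CAR processes with $Y_n\Rightarrow Y_g$ if and only if $\hat g\in\mathcal C$.*

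*(b) For every $d$ and $L$, there are positive integers $N_n$ and MCAR processes $Y_n$, driven by $t\mapsto L(t/N_n)$, such that $Y_n\Rightarrow Y_g$. If $L$ is Brownian, one may take $N_n=1$.*

*Proof.* See Appendix D. ∎

### B. Exact convergence rates

The following assumption holds throughout this section, and all constants depend only on $G$.

**Assumption 1.** *The polynomial $\det Q$ is stable, the leading coefficient of $Q$ is nonsingular, and $H=G^{-1}=Q^{-1}P$ is not a polynomial.*

The last condition says that $G$ is not already an MCAR transfer function. Put $r=p_0-q_0$. On $\overline{\mathbb H}$ we then have
$$|G(s)|\asymp(1+|s|)^{-r},\qquad |H(s)|\asymp(1+|s|)^{r},\qquad|\det G(s)|\asymp(1+|s|)^{-dr}. \tag{6}$$
With $G$ and $M$ evaluated at $i\omega$, define
$$\varepsilon_p=\inf_{M\in\mathcal M_p,\ \tau\in\mathbb R}\|G-e^{i\tau\omega}M^{-1}\|,\qquad \delta_p=\inf_{M\in\mathcal M_p,\ K}\|G-M^{-1}K\|,$$
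where $K$ ranges over symmetric measurable functions with unitary values.

The number $\varepsilon_p$ is the least root mean square error with the same driver and the best shift. The number $\delta_p$ depends only on the spectral density. A unitary filter maps Brownian noise to Brownian noise, so $\delta_p$ is a root mean square error between Gaussian processes. For $d=1$ the underlying distance is $\|\,|G|-|M|^{-1}\|$, whose square is the $\bar\rho$-distance of Gray, Neuhoff and Shields (1975) between these processes.

Some notation is needed for the lower bounds. Suppose that $\|G-M^{-1}K\|\le\varepsilon$ with $0<\varepsilon\le1$, and put $A=HM^{-1}K-I$. By Eq. (6),
$$\int|A(\omega)|^2(1+|\omega|)^{-2r}d\omega\le C\varepsilon^2. \tag{7}$$
Let $\Phi=\pm\det M\det G$, with the sign chosen so that $\Phi(1)>0$. Let $u_\pm$ be the positive and negative parts of $u(\omega)=\log|\Phi(i\omega)|$, and let $\varphi_\pm=\mathcal Hu_\pm$. Since $\Phi$ is outer,
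$$\log\Phi=\varphi_+-\varphi_-,\qquad e^{-u}=|\det(I+A)|,\qquad u_-\le d\log(1+|A|). \tag{8}$$

**Lemma 3.** *Whatever the degree of $M$, we have $\varphi_+(1)\ge c\log(1/\varepsilon)-C$.*

*Proof.* Put $\Theta(s)=M(-s)^TM(s)-H(-s)^TH(s)$. The function $H$ has a pole $-s_0$ with $s_0\in\mathbb H$. Since $H(s_0)$ is invertible, $H(-s)^TH(s)$ has a pole at $s_0$.

Let $B$ be the finite Blaschke product whose zeros are the poles of $H(-s)^TH(s)$ in $\mathbb H$, with the same orders. Then $B\Theta$ is rational and holomorphic on $\overline{\mathbb H}$, and its value at $s_0$ is a nonzero matrix that does not depend on $M$. The Poisson–Jensen inequality for one of its entries gives
$$\int\log|\Theta(i\omega)|\,\rho_0(d\omega)\ge-C, \tag{9}$$
where $\rho_0\le C\rho$ is harmonic measure at $s_0$.

On the axis, put $W=MG$. Then $W^{-1}=(I+A)K^*$, so
$$\Theta=H^*W^*W\big(I-(I+A)(I+A)^*\big)H.$$
Cramer's rule gives $|W|\le Ce^{u}(1+|A|)^{d-1}$. With $a(\omega)=|A(\omega)|(1+|\omega|)^{-r}$, it follows that
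$$\log|\Theta|\le C+C\log(1+|\omega|)+2u_++\log a+(2d-1)\log(1+a).$$
By Eq. (7), $\int a^2d\rho_0\le C\varepsilon^2$. Jensen's inequality and Eq. (9) now give $2\int u_+d\rho_0\ge\log(1/\varepsilon)-C$. Since $\varphi_+(1)=\int u_+d\rho$, the lemma follows. ∎

**Lemma 4.** *Consider a sequence of approximants with $K=e^{i\tau\omega}I$, together with numbers $\Omega\ge1$ such that $\varepsilon\,\Omega^{r-1/2}\to0$. Then, locally uniformly in $\mathbb H$,*
$$\varphi_-(\Omega s)\to0\qquad\text{and}\qquad\varphi_+(\Omega s)-d\tau\Omega s\to0.$$

*Proof.* Put $a(\omega)=|A(\Omega\omega)|(1+|\omega|)^{-r}$. By Eq. (7), $\int a^2d\omega\le C\varepsilon^2\Omega^{2r-1}\to0$. By Eq. (8), $u_-(\Omega\omega)$ is bounded both by $d(1+|\omega|)^ra(\omega)$ and by $d\,a(\omega)+dr\log(1+|\omega|)$. Using the first bound on a large interval and the second outside it shows that $u_-(\Omega\,\cdot)\to0$ in $L^2(\rho)$. Hence $\varphi_-(\Omega s)\to0$, both locally uniformly and in $L^2(\rho)$ on the axis.

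Along any subsequence on which the sign in $\Phi$ is constant,
$$\exp\big(id\tau\Omega\omega-\varphi_+(i\Omega\omega)\big)=\pm\det\big(I+A(\Omega\omega)\big)e^{-\varphi_-(i\Omega\omega)}\to\pm1$$
in $\rho$-measure. By Lemma 1 and the uniqueness theorem, a further subsequence of $d\tau\Omega s-\varphi_+(\Omega s)$ converges to a real function whose exponential is identically $\pm1$. That function is zero. As every subsequence has such a further subsequence, the proof is complete. ∎

**Theorem 3.** *Under Assumption 1, as $p\to\infty$,*
$$\varepsilon_p\asymp\Big(\frac{\log p}{p^{2/3}}\Big)^{r-1/2}\qquad\text{and}\qquad\delta_p\asymp\Big(\frac{\log p}{p}\Big)^{r-1/2}.$$
*The first rate is attained with a shift $0<\tau\le C\log p$. Conversely, for all sufficiently small $\varepsilon>0$, an approximant of any order with $\|G-e^{i\tau\omega}M^{-1}\|\le\varepsilon$ has $\tau\ge c\log(1/\varepsilon)$.*

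In particular, mean-square approximation with the same driver and no shift is impossible under Assumption 1.

*Proof.* The proof has four stages.

**1. The upper bounds.** Apply Lemma 2 with $b=\det Q$ and $n=\lfloor cp\rfloor$. Then $M=E_nH$ is a matrix polynomial with stable determinant and nonsingular leading coefficient. Its degree is $\deg E_n+r\le p$ if $c$ is small, and $M^{-1}=G/E_n$. For $\Omega\ge1$,
$$\int(1+|\omega|)^{-2r}\min(1,|\omega|/\Omega)^{2r}d\omega\le C\Omega^{1-2r}.$$
Eqs. (3) and (6) therefore give the upper bound for $\varepsilon_p$. For $\delta_p$, use Eq. (4) with $M=\tilde E_nH$ and $K=(\tilde E_n/|\tilde E_n|)I$.

**2. The shift.** Along any sequence with $\varepsilon\to0$, Lemma 4 with $\Omega=1$ and Lemma 3 give
$$d\tau=\varphi_+(1)+o(1)\ge c\log(1/\varepsilon)-C.$$
This proves the last assertion of the theorem.

**3. The lower bound for $\varepsilon_p$.** Let $\Omega=p^{2/3}/\log p$. If the bound fails, then along a subsequence there are approximants with $M\in\mathcal M_p$ and $\varepsilon\Omega^{r-1/2}\to0$. Put $\psi(x)=\log\Phi(\Omega x)$ for $x>0$. By Lemma 4 and stage 2,
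$$\psi(1)=d\tau\Omega+o(1)\ge cp^{2/3}. \tag{10}$$

Differentiating the Poisson integral gives, for $x\ge1$,
$$\psi(x)-x\psi'(x)=\frac2\pi\int\frac{x^3u(\Omega t)}{(x^2+t^2)^2}dt\le mx^3,\qquad\text{where } m=\frac2\pi\int\frac{u_+(\Omega t)}{(1+t^2)^2}dt.$$
The same computation shows that $m=\varphi_+(\Omega)-\Omega\varphi_+'(\Omega)$, which tends to zero by Lemma 4.

For $y>0$ and $\operatorname{Re}\lambda<0$ we have $0<\operatorname{Re}\frac{y}{y-\lambda}<1$. Thus $x\psi'(x)$ is at most the number of zeros of $\Phi$, which is at most $dp+C$. For any $X\ge1$ it follows that
$$\psi(1)=\psi'(X)+\frac{\psi(X)-X\psi'(X)}X+\int_1^X\frac{\psi(x)-x\psi'(x)}{x^2}dx\le\frac{dp+C}X+\frac32mX^2.$$
Taking $X=\Lambda p^{1/3}$ gives $\limsup p^{-2/3}\psi(1)\le d/\Lambda$. For large $\Lambda$ this contradicts Eq. (10).

**4. The lower bound for $\delta_p$.** Suppose that $\varepsilon(p/\log p)^{r-1/2}\to0$ along a subsequence, with $M\in\mathcal M_p$ and general $K$. By Lemma 3, $U=\varphi_+(1)\ge c\log p$. Fix $\Lambda\ge 1$, put $\Omega=\Lambda p/\log p$, and let
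$$J=\{|\omega|\le\Omega:\ u(\omega)>\log2\}.$$
By Eq. (8), $|A|\ge c$ on $J$. Hence Eq. (7) gives
$$\int_J\frac{d\omega}{1+|\omega|}\le C\varepsilon^2(1+\Omega)^{2r-1}\to0. \tag{11}$$

Let $s_\omega=1+|\omega|+i\omega$. Stability gives $|\det M(i\omega)|\le|\det M(s_\omega)|$, and Eq. (2) gives $\operatorname{Re}k(s_\omega,t)\le2(1+|\omega|)$. Together with Eq. (6), these yield
$$u(\omega)\le C+\operatorname{Re}\varphi_+(s_\omega)\le C+2(1+|\omega|)U.$$
By Eq. (11), therefore, $\int_{|\omega|\le\Omega}u_+d\rho\le\log2+o(U)$.

For $|\omega|>\Omega$ we use the Remez inequality (Borwein and Erdélyi (1995), Section 5.1). It states that a polynomial $q$ of degree at most $n$ satisfies $\sup_{\mathcal I}|q|\le(4|\mathcal I|/|S|)^n\sup_S|q|$ for every subset $S$ of positive measure of an interval $\mathcal I$. Take $S=[-\Omega,\Omega]\setminus J$. Eventually $|S|\ge\Omega$ by Eq. (11), and $|\det M(it)|\le C\Omega^{dr}$ for $t\in S$. With $\mathcal I=[-|\omega|,|\omega|]$ and Eq. (6), we obtain
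$$u(\omega)\le C+dp\log(8|\omega|/\Omega).$$
Thus $\int_{|\omega|>\Omega}u_+d\rho\le Cp/\Omega$, with $C$ independent of $\Lambda$.

Adding the two parts gives $U\le\log2+o(U)+C\Lambda^{-1}\log p$. For large $\Lambda$ this contradicts $U\ge c\log p$. ∎

## IV. THE NIG-LÉVY-DRIVEN CARMA(2,1) PROCESS: A CASE STUDY

The results are illustrated for the type of driver used by Eggen (2022). Let $d=1$ and $L(1)\sim NIG(a,b,\delta,\mu)$, with mean zero and variance one. Let $Y_+$ and $Y_-$ have the transfer functions
$$G_\pm(s)=\frac{s\pm3}{(s+1)(s+2)}.$$
The two processes have the same spectral density. By Theorem 3, $\delta_p\asymp p^{-1/2}(\log p)^{1/2}$ for both.

The process $Y_+$ is a mean-square limit of shifted $L$-driven CAR($p$) processes. The best error is of order $p^{-1/3}(\log p)^{1/2}$. Accuracy $\varepsilon$ thus requires an order comparable to $\varepsilon^{-3}\log^{3/2}(1/\varepsilon)$, whereas an order proportional to $\log(1/\varepsilon)$ suffices for an invertible ARMA process in discrete time.

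By Corollary 1 and Theorem 2(a), no sequence of $L$-driven CAR processes satisfies $Y_n\Rightarrow Y_-$. By Theorem 2(b), such a sequence exists if drivers with laws $NIG(a,b,\delta/N,\mu/N)$ are allowed.

## V. CONCLUSIONS

Whether long MCAR models approximate an MCARMA process depends on what is held fixed. With the same driver and a free time shift, the answer is given by the zeros of $\det Q$. With a Brownian or slowed driver, approximation in law is always possible. Under Assumption 1 the best errors $\varepsilon_p$ and $\delta_p$ decay only polynomially in the order, so a moving average part cannot be removed as cheaply as in discrete time.

Three questions are not settled here: limits in law with a fixed jump driver when $d\ge2$, the rates when the leading coefficient of $Q$ is singular, and the asymptotic constants in Theorem 3.

## Appendix A: Proof of Lemma 1

For a Herglotz function $\varphi$ with measure $\mu$, and for $\xi\in\mathbb R$ and $\ell>0$, define
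$$\mathcal N_\varphi(\xi,\ell)=\operatorname{Re}\big[\varphi(\ell+i\xi)-\ell\varphi'(\ell+i\xi)\big]=\int_{\mathbb R}\frac{2\ell^3(1+t^2)}{(\ell^2+(t-\xi)^2)^2}\,\mu(dt). \tag{A1}$$
The second equality follows from Eqs. (1) and (2). Since $|f_n|\le1$, we have $f_n\to f$ in $L^2$ on bounded intervals. The proof has two stages.

**1. The conclusion holds if $\mathcal N_{\varphi_n}(0,1)$ is bounded.** By Eqs. (1) and (2),
$$\varphi_n(s)=i\operatorname{Im}\varphi_n(1)+s\operatorname{Re}\varphi_n(1)+(1-s^2)\int_{\mathbb R}\frac{\mu_n(dt)}{s-it}.$$
The last integral is a Herglotz function whose real part at $1$ is $\mathcal N_{\varphi_n}(0,1)/2$. Hence
$$\tau_ns-\varphi_n(s)=ia_n+b_ns+ic_n(1-s^2)-(1-s^2)h_n(s),$$
where $a_n,b_n,c_n\in\mathbb R$, $h_n$ is Herglotz, and $h_n(1)$ is real and bounded. Along a subsequence, $h_n$ converges locally uniformly to a Herglotz function $h$.

Fix $R\ge1$ and let $s\in\mathbb H$ with $|s|\le R$. Then $\operatorname{Re}[(1-s^2)k(s,t)]\ge-C_R$ for all $t$. For $|t|\le2R$ this follows from the last identity in Eq. (2), and for $|t|>2R$ the kernel is bounded. So the functions $w_n=\exp(-(1-s^2)h_n)$ are uniformly bounded on every half-disc. They converge pointwise to $w=\exp(-(1-s^2)h)$, and their boundary values therefore converge weak-star on every bounded interval. On the other hand,
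$$w_n(i\omega)=f_n(\omega)\exp\big(-i(a_n+b_n\omega+c_n(1+\omega^2))\big). \tag{A2}$$

Suppose that $|b_n|+|c_n|$ is unbounded. Then the exponential in Eq. (A2) tends weakly to zero on bounded intervals along a subsequence. This follows from van der Corput's lemma if $c_n$ is unbounded, and from the Riemann–Lebesgue lemma otherwise. As $f_n$ converges strongly, we would get $w(i\omega)=0$ almost everywhere. This is impossible, since $h$ has finite boundary values.

We may therefore assume that $e^{ia_n}$, $b_n$ and $c_n$ converge. Passing to the limit in Eq. (A2), and absorbing the limit of $-ic_n$ into $h$, gives the conclusion. If $\varphi_n$ is real, then $a_n=c_n=0$ and $h_n$ is real.

**2. The sequence $\mathcal N_{\varphi_n}(0,1)$ is bounded.** Suppose that it tends to infinity along a subsequence. By Eq. (A1), $\mathcal N_{\varphi_n}(\xi,\ell)\to\infty$ for every fixed $\xi$ and $\ell$.

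Choose a bounded open interval $\mathcal I$ on which $f$ is not almost everywhere zero. The Hardy–Littlewood maximal functions of $1_{\mathcal I}(f_n-f)$ tend to zero in $L^2$. After passing to a subsequence, we can thus find $\xi\in\mathcal I$ such that:

- $\xi$ is a Lebesgue point of $f$, and $f(\xi)\ne0$;
- every $\varphi_n$ has a finite nontangential limit at $i\xi$, and $f_n(\xi)\to f(\xi)$;
- the maximal functions tend to zero at $\xi$.

Put $v=-\log|f(\xi)|\ge0$. By Eq. (A1), $\mathcal N_{\varphi_n}(\xi,\ell)\le2\operatorname{Re}\varphi_n(\ell+i\xi)$. Hence, for large $n$,
$$\limsup_{\ell\to0}\mathcal N_{\varphi_n}(\xi,\ell)<2v+1.$$
By continuity there is, for large $n$, a smallest $\ell_n>0$ with $\mathcal N_{\varphi_n}(\xi,\ell_n)=2v+1$, and $\ell_n\to0$.

Now rescale by setting $\tilde\varphi_n(s)=\varphi_n(i\xi+\ell_ns)-i\tau_n\xi$ and $W_n(s)=\exp(\tau_n\ell_ns-\tilde\varphi_n(s))$. By the choice of $\xi$, the boundary values $W_n(i\omega)=f_n(\xi+\ell_n\omega)$ tend to the constant $f(\xi)$ in $L^1$ on bounded intervals. Also,
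$$\mathcal N_{\tilde\varphi_n}(0,1)=-\log|W_n(1)|+\operatorname{Re}\frac{W_n'(1)}{W_n(1)}=2v+1.$$
Stage 1 therefore applies. With the uniqueness theorem, it shows that $W_n\to f(\xi)$ locally uniformly along a subsequence. The last display then gives $v=2v+1$, a contradiction. ∎

## Appendix B: Proof of Lemma 2

Let $\lambda_1,\dots,\lambda_m$ be the zeros of $b$, with multiplicity, and choose $\beta>0$ with $\operatorname{Re}\lambda_j\le-\beta$. For a constant $\theta\in(0,1]$ to be fixed below, put
$$R=\frac{\beta n}{2r\log n},\qquad\Omega=\theta Rn^{-1/3},\qquad l=m+r,\qquad\lambda_{m+1}=\dots=\lambda_l=-\Omega.$$

We start from the polynomial of Butterworth (1930),
$$w(s)=\prod_{j=1}^n\big(1+e^{i\alpha_j}s/R\big),\qquad\alpha_j=\frac{(2j-1-n)\pi}{2n}. \tag{B1}$$
It is real and stable, and $|w(i\omega)|^2=1+(\omega/R)^{2n}$. In particular $|w|\ge1$ on $\overline{\mathbb H}$. For $n\ge2$ we have $\sum_je^{i\alpha_j}=1/\sin(\pi/2n)$ and $\sum_je^{2i\alpha_j}=0$. Put $\sigma=1/(R\sin(\pi/2n))$, so that $n/(2R)\le\sigma\le n/R$. Expanding the logarithm gives
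$$|\log w(s)-\sigma s|\le n|s/R|^3=\theta^3|s/\Omega|^3,\qquad|s|\le R/2. \tag{B2}$$

For large $n$, all the $\lambda_j$ satisfy $|\lambda_j|\le\Omega$ and $\operatorname{Re}\lambda_j\le-\beta$. Hence $|w(\lambda_j)|\le e^{1-\beta\sigma}\le e\,n^{-r}$. Define
$$\tilde E_n(s)=\prod_{j=1}^l\big(w(s)-w(\lambda_j)\big).$$
This real polynomial has degree $ln$ and is divisible by $b(s)(1+s/\Omega)^r$. Moreover, $\tilde E_n=w^l(1+O(n^{-r}))$ uniformly on $\overline{\mathbb H}$. It is therefore stable and satisfies Eq. (4).

It remains to correct the phase. Put $\tau_n=l\sigma$ and $v(z)=e^{\tau_n\Omega z}w(\Omega z)^{-l}$. By Eq. (B2), $|v(z)-1|\le C\theta^3$ for $|z|\le2$. Let $q$ be the Taylor polynomial of degree $r-1$ at zero of $(1+z)^r(v(z)-1)$. By Cauchy's estimates we can fix $\theta$, independently of $n$, so that the absolute values of the coefficients of $q$ sum to at most $1/2$. Then
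$$\chi(z)=1+\frac{q(z)}{(1+z)^r}$$
satisfies $|\chi-1|\le1/2$ on $\overline{\mathbb H}$. Thus $E_n(s)=\tilde E_n(s)\chi(s/\Omega)$ is a real stable polynomial of degree $ln$ that is divisible by $b$.

For imaginary $z$ we have $|v(z)|\le1$, and $|v(z)-\chi(z)|\le C|z|^r$ if also $|z|\le1$. Since
$$\frac{e^{i\tau_n\omega}}{E_n(i\omega)}=\frac{v(i\omega/\Omega)}{\chi(i\omega/\Omega)}\big(1+O(n^{-r})\big)$$
and $\Omega\asymp n^{2/3}/\log n$, Eq. (3) follows. ∎

## Appendix C: Proof of Theorem 1

**Necessity.** Suppose that $e^{i\tau_n\omega}M_n(i\omega)^{-1}\to\hat g$ in $L^2$, and that $D=\det\hat g$ is not almost everywhere zero. Put $D_n=e^{id\tau_n\omega}/\det M_n(i\omega)$. Hölder's inequality gives $\int|D_n-D|^{2/d}d\omega\to0$. Since
$$|\log^+x-\log^+y|\le\log(1+|x-y|)\le d\,|x-y|^{1/d},$$
we have $\log^+|D_n|\to\log^+|D|$ in $L^2(\rho)$. The boundary values of $F_n=\exp\mathcal H(\log^+|D_n|)$ therefore converge in $\rho$-measure to those of $F=\exp\mathcal H(\log^+|D|)$.

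The function $1/(F_n\det M_n)$ is real outer with boundary modulus at most one. So it equals $\pm e^{-\varphi_n}$ for a real Herglotz function $\varphi_n$. Along a subsequence the sign is constant, and $\exp(id\tau_n\omega-\varphi_n(i\omega))\to\pm D(\omega)/F(i\omega)$ in $\rho$-measure. Lemma 1 now gives Eq. (5).

**Sufficiency.** Let $\mathcal U$ be the group of real rational $d\times d$ matrix functions that, together with their inverses, have no pole in $\overline{\mathbb H}\cup\{\infty\}$. Let $\mathcal G=\{e^{i\tau\omega}U(i\omega):\tau\in\mathbb R,\ U\in\mathcal U\}$, and let $\mathcal V$ be the closure of $\mathcal G$ in $L^2(\rho)$.

Given $U\in\mathcal U$, apply Lemma 2 to a stable common denominator of $U^{-1}$. Then $M_n=(1+s)E_nU^{-1}$ belongs to some $\mathcal M_p$, and $e^{i\tau_n\omega}M_n^{-1}\to U/(1+i\omega)$ in $L^2$ by dominated convergence. Consequently,
$$V\in\mathcal V\quad\Longrightarrow\quad V/(1+i\omega)\in\mathcal C. \tag{C1}$$

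The set $\mathcal G$ is a group of bounded functions, so multiplication by its elements on either side preserves $\mathcal V$. By approximating the other factor, we see that the product of two elements of $\mathcal V$ lies in $\mathcal V$ whenever one of them is bounded. We now show in five stages that $V=(1+i\omega)\hat g$ belongs to $\mathcal V$.

**1. $\mathcal V$ contains the boundary values of every bounded real holomorphic matrix function on $\mathbb H$ with zero-free determinant.** In the variable $z=(1-s)/(1+s)$, such a function is the bounded almost everywhere limit of its dilations. Each dilation is holomorphic and invertible on the closed disc. Its Taylor polynomials converge uniformly there, and so eventually belong to $\mathcal U$.

**2. $\mathcal V$ contains $\exp(-(1+\omega^2)h(i\omega))I$ for every real Herglotz function $h$.** Let $\mu$ be the measure of $h$, and let $h_n$ be the real Herglotz function with measure
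$$\mu_n=\mu|_{[-n,n]}+\tfrac12\mu(\{\infty\})(\delta_n+\delta_{-n}),$$
where $\delta_{\pm n}$ are point masses. Then $h_n(i\omega)\to h(i\omega)$ almost everywhere. By Eq. (2) and the evenness of $\mu_n$,
$$(1-s^2)h_n(s)=\int(1+t^2)k(s,t)\,\mu_n(dt)-s\int(1+t^2)\,\mu_n(dt).$$
The first term is a real Herglotz function and the second is a shift. So the claim holds for $h_n$ by stage 1, and for $h$ by bounded convergence.

**3. $\mathcal V$ contains every bounded symmetric measurable $S$ with $\det S=1$.** Let $Z$ be a real matrix with $Z^2=0$, and let $a(\omega)=\sum_jc_je^{it_j\omega}$ be a finite sum with real $c_j$ and $t_j$. For large $T$, the function $e^{-Ts}(I+\sum_jc_je^{t_js}Z)$ is bounded on $\mathbb H$ and has determinant $e^{-dTs}$. Hence $I+aZ\in\mathcal V$ by stage 1. Such sums are dense among the symmetric functions in $L^2(\rho)$. Thus $e^{aZ}=I+aZ\in\mathcal V$ for every bounded symmetric $a$.

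The traceless matrices have a basis of real matrices with square zero. In terms of the matrix units $e_{jk}$, one may take $e_{jk}$ for $j\ne k$, together with $e_{jj}-e_{j+1,j+1}+e_{j,j+1}-e_{j+1,j}$. The Lie product formula converges uniformly on bounded sets. It follows that $e^X\in\mathcal V$ for every bounded symmetric traceless measurable $X$.

Finally, polar decomposition gives $S=e^{X_1}e^{X_2}$, with $X_1$ skew-Hermitian and $X_2$ Hermitian, both bounded and traceless. We choose them measurably for $\omega>0$ and extend them by symmetry.

**4. The case of Eq. (5).** Since $(1+s)^d$ is outer, $\det V$ also has the form (5), and we let $F,\tau,h$ refer to $\det V$. After multiplying $V$ by $\operatorname{diag}(-1,1,\dots,1)\in\mathcal G$ if necessary, we have $F=\exp\mathcal Hu$. Put
$$\lambda(\omega)=\exp\Big(\tfrac1d\big[\mathcal Hu(i\omega)+i\tau\omega-(1+\omega^2)h(i\omega)\big]\Big).$$
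Then $\lambda^d=\det V$, so $|\lambda|\le|V|$ and $\lambda\in L^2(\rho)$.

Define $\lambda_n$ in the same way with $\min(u,n)$ in place of $u$. Stages 1 and 2 give $\lambda_nI\in\mathcal V$. The ratio $\lambda_n/\lambda$ is the boundary value of a holomorphic function bounded by one, whose value at $s=1$ tends to one. The ratio therefore tends to one in $L^2(\rho)$, and $\lambda I\in\mathcal V$ by dominated convergence.

Let $S_n=V/\lambda$ where $|V/\lambda|\le n$, and $S_n=I$ elsewhere. Stage 3 gives $\lambda S_n\in\mathcal V$. Dominated convergence gives $\lambda S_n\to V$ in $L^2(\rho)$.

**5. The case $\det V=0$.** For $\omega>0$, take a measurable singular value decomposition $V=K_1\operatorname{diag}(\sigma_1,\dots,\sigma_{d-1},0)K_2$. For $\eta>0$, replace each $\sigma_j$ by $\sigma_j+\eta$, and replace the last diagonal entry by
$$\frac{\eta^d}{\det(K_1K_2)\prod_{j<d}(\sigma_j+\eta)}.$$
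Extend the result by symmetry and call it $V_\eta$. Then $|V_\eta-V|\le\eta\sqrt d$ and $\det V_\eta=\eta^d$. By stage 4, $V_\eta\in\mathcal V$, and so $V\in\mathcal V$.

In both cases Eq. (C1) gives $\hat g\in\mathcal C$. ∎

## Appendix D: Proof of Theorem 2

**Part (a).** Only necessity remains, and we may assume $g\ne0$. Let $g_n$ be CAR kernels with $Y_{g_n}\Rightarrow Y_g$. Since $\|g_n\|\to\|g\|$, we may rescale so that $\|g_n\|=\|g\|=1$.

Let $\nu$ be the Lévy measure of $L$, put $v=\int x^2\nu(dx)>0$, and let $X$ have law $x^2\nu(dx)/v$. Independently of $X$, let $T_n$ and $T$ have densities $g_n^2$ and $g^2$. Define the random functions $\Gamma_n=g_n(T_n+\cdot)$ and $\Gamma=g(T+\cdot)$.

**1. The finite-dimensional distributions of $X\Gamma_n$ converge to those of $X\Gamma$.** Fix $t_0=0$ and $t_1,\dots,t_m$. The vector $(Y_{g_n}(t_j))_j$ is infinitely divisible. Its Lévy measure $\Pi_n$ is the image of $\nu(dx)dt$ under $(x,t)\mapsto(xg_n(t+t_j))_j$, with the origin removed (Rajput and Rosiński (1989)). Hence $(X\Gamma_n(t_j))_j$ has law $y_0^2\Pi_n(dy)/v$, and likewise for $g$.

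Convergence of infinitely divisible laws implies vague convergence of their Lévy measures away from the origin (Sato (1999), Theorem 8.7). So these probability measures on $\{y_0\ne0\}$ converge vaguely to a probability measure, and therefore weakly.

**2. A limit in function space.** Convergence of the variances gives uniform integrability of the squares, so the autocovariance functions $\gamma_n$ converge pointwise to that of $Y_g$. They are characteristic functions with a continuous limit, and hence are equicontinuous at zero. Since $\|g_n(\cdot+t)-g_n\|^2=2-2\gamma_n(t)$, the Kolmogorov–Riesz theorem shows that the set of all translates of all $g_n$ has compact closure $\mathcal K$ in $L^2_{\rm loc}(\mathbb R)$.

Along a subsequence, $\Gamma_n$ thus converges in law to a random element $\Gamma'$ of $\mathcal K$, which we take independent of $X$. Consider the functionals $f\mapsto\int a(t)\arctan f(t)\,dt$ with $a\in C_c(\mathbb R)$. They are bounded and continuous on $L^2_{\rm loc}$, and countably many of them separate points. By stage 1, Fubini's theorem and dominated convergence, their mixed moments under $X\Gamma_n$ converge to those under $X\Gamma$. Hence $X\Gamma'$ and $X\Gamma$ have the same law.

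**3. No mass is lost.** We have $\|\Gamma'\|\le1=\|\Gamma\|$. As $|X|\,\|\Gamma'\|$ has the law of $|X|$, and $X\ne0$, it follows that $\|\Gamma'\|=1$ almost surely. Also, $\Gamma'$ is almost surely a multiple of a translate of $g$. So $\mathcal K$ contains a function $\pm g(\cdot+\tau)$. Local convergence with equal norms implies convergence in $L^2(\mathbb R)$, and therefore $\hat g\in\mathcal C$.

**Part (b).** We repeat the kernel many times and thin the noise. A related device is used in discrete time by Bickel and Bühlmann (1997).

Fix $\varepsilon>0$ and choose a smooth compactly supported $g_0$ with $\|g-g_0\|<\varepsilon$. Choose $\Lambda\ge1/\varepsilon$ with $\operatorname{supp}g_0\subset[-\Lambda,\Lambda]$, and let $T>4\Lambda$. Put
$$L_N(t)=L(t/N),\qquad g_N=\sum_{j=0}^{N-1}g_0(\cdot-jT).$$
For $|t|\le\Lambda$, the $N$ terms of $\int g_N(t-u)dL_N(u)$ use disjoint increments of $L_N$. A sum of $N$ independent copies of $L_N$ has the law of $L$. So this process has exactly the law of $Y_{g_0}$ on $[-\Lambda,\Lambda]$.

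Since $\operatorname{Cov}L_N(1)=I/N$, it suffices to find $N$ and an element of $\mathcal C$ at distance less than $\varepsilon\sqrt N$ from $\hat g_N$. Note that $\hat g_N(\omega)=\hat g_0(\omega)D_N(i\omega)$, where $D_N(s)=\sum_{j<N}e^{-jTs}$ has no zero in $\mathbb H$.

Let $\omega_j=2\pi j/T$. Choose $J$ and invertible matrices $A_j$, $|j|\le J$, with $A_{-j}=\overline{A_j}$ and
$$\sum_{|j|\le J}|A_j-\hat g_0(\omega_j)|^2+\sum_{|j|>J}|\hat g_0(\omega_j)|^2<T\varepsilon^2.$$
Let $w$ be the polynomial in Eq. (B1), of degree $n$ and with a fixed $R\in(\omega_J,\omega_{J+1})$. By Lagrange interpolation of matrix logarithms, there is a real matrix polynomial $S$ in $1/(1+s)$, of degree at most $2J$, such that
$$e^{S(i\omega_j)}=w(i\omega_j)A_0^{-1}A_j,\qquad|j|\le J.$$
Here we take the logarithm zero at $j=0$ and conjugate logarithms at $\pm j$. Since $1\le|w(i\omega_j)|\le\sqrt2$ for $|j|\le J$, the function $S$ can be chosen bounded on $\overline{\mathbb H}$ uniformly in $n$.

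The function $G_0=A_0e^S/w$ takes the value $A_j$ at $i\omega_j$ for $|j|\le J$, and $\sum_{|j|>J}|G_0(i\omega_j)|^2\to0$ as $n\to\infty$. Fix $n$ so large that $a(\omega)=|G_0(i\omega)-\hat g_0(\omega)|^2$ satisfies $\sum_ja(\omega_j)<T\varepsilon^2$.

The function $(1+s)G_0D_N$ is bounded, real and holomorphic on $\mathbb H$, with zero-free determinant. By stage 1 of Appendix C and Eq. (C1), $G_0D_N\in\mathcal C$. The function $a$ is continuous and $O(\omega^{-2})$, so Fejér's theorem applied to its periodization gives
$$\frac1N\|G_0D_N-\hat g_N\|^2=\frac1{2\pi}\int a(\omega)\frac{|D_N(i\omega)|^2}N\,d\omega\ \longrightarrow\ \frac1T\sum_ja(\omega_j)<\varepsilon^2.$$
Letting $\varepsilon\to0$ yields the required sequence. If $L$ is Brownian, then $L_N$ has the law of $N^{-1/2}L$, and the factor can be absorbed into the MCAR coefficients. ∎
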